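\documentclass[a4paper,leqno,11pt]{article}
\usepackage{mathptmx,amssymb,amsmath,amsthm,a4wide}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\K}{{\cal K}}
\newcommand{\Pp}{{\cal P}}
\newcommand{\V}{{\cal V}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\xba}{\bar x^\ast}
\newcommand{\gph}{{\rm gph}\,}
\newcommand{\dist}{{\rm dist}}
\newcommand{\ri}{{\rm ri}\,}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\ve}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\h}{\hfill$\Box$\medskip}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{Exact Limits of H\"olderian Isolated Calmness\\
for Parametric Variational Systems}
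\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\small
\noindent{\bf Abstract.} Gfrerer and Mordukhovich proved an isolated calmness
estimate with a {\em square-root} term for parametric variational systems with
$C^2$-cone reducible constraints. They assumed Robinson stability and a
second-order condition on {\em directional multipliers}. We determine when the
square root can be improved. Fix a linearization that satisfies the Robinson
constraint qualification, and consider all systems that obey the second-order
condition and have this linearization up to free variables. The square root can be
replaced by a term of smaller order in all these systems if and only if a certain
linear mapping is {\em open} on the multiplier set. It can be replaced by the power
$\alpha\in(1/2,1]$ if and only if, in addition, the projected multipliers admit an
error bound of order $2-1/\alpha$. Sufficiency needs only Robinson stability. For
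semidefinite constraints the best exponent in the Gfrerer--Mordukhovich theorem is
$1$, $2/3$, or $1/2$ according as the constraint matrix has nullity one, two, or at
least three. In the last case the square root is exact already for a convex program
in two variables with unique solutions, a Slater point, and strict complementarity,
whose solution map is isolatedly calm along every line.

\medskip\noindent{\bf Abbreviated title.} Limits of H\"olderian isolated calmness}

\section{Introduction and Initial Discussions}

We consider {\em parametric variational systems} (PVS) of the form
\begin{equation}\label{pvs}
S(p):=\big\{x\in X\,\big|\;0\in f(p,x)+N_{\Gamma(p)}(x)\big\},\qquad
\Gamma(p):=\big\{x\in X\,\big|\;G(p,x)\in K\big\}
\end{equation}
near the point $(0,0)\in\gph S$. Here $p\in P$ is a parameter, $K$ is a closed
convex cone, and $G(0,0)=0$. Every $C^2$-cone reducible constraint takes this form
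locally. For a semidefinite constraint, $K$ is the cone $\Sy^l_+$ of positive
semidefinite matrices, where $l$ is the nullity of the constraint matrix at the
reference point.

Gfrerer and Mordukhovich \cite{GM} studied \eqref{pvs} under {\em Robinson
stability}, with no uniqueness of multipliers. They introduced a {\em characteristic
subspace} $\Pp\subset P$ and a second-order condition, called (D) below, which tests
only the {\em directional} multipliers. By \cite[Theorem~6.1]{GM}, this condition
implies
\begin{equation}\label{root}
\norm x\le\ell\Big(\norm p+\sqrt{\dist(p;\Pp)}\Big)
\quad\mbox{for all }(p,x)\in\gph S\mbox{ near the origin}.
\end{equation}
When tilts of $f$ are among the perturbations, (D) is necessary for {\em isolated
calmness}, i.e., for the estimate $\norm x\le\ell\norm p$ \cite[Theorem~6.3]{GM}. It
is sufficient if $\Pp=P$ or $K$ is polyhedral. Under strict complementarity,
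sufficiency is proved only for a stronger condition that tests all multipliers
\cite[Theorem~6.2]{GM}. The one non-Lipschitzian example in that paper,
\cite[Example~6.4]{GM}, has exponent $2/3$ and lacks strict complementarity. This
leaves three questions. Is the square root in \eqref{root} ever needed? Does (D)
yield isolated calmness under strict complementarity? What is the exact assumption
behind the alternative ``$\Pp=P$ or $K$ is polyhedral''?

We answer all three. The deciding property, called (O), is that
$\nabla_pG(0,0)^*$ maps the multiplier set {\em openly} onto its image. Fix a
linearization satisfying the Robinson constraint qualification. Consider all systems
that satisfy (D) and have this linearization, where additional variables are allowed
if they do not enter it. Our main result, Theorem~\ref{main}, states the following.
\begin{itemize}
\item The square root in \eqref{root} can be replaced by a term of smaller order in
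all these systems {\em if and only if} (O) holds. When (O) fails, a single system
with affine $f$ and quadratic $G$ excludes every such term.
\item It can be replaced by the power $\alpha\in(1/2,1]$ {\em if and only if} (O)
holds and the projected multipliers admit an error bound of order $2-1/\alpha$. The
case $\alpha=1$ answers the third question.
\end{itemize}
Under strict complementarity the error bound is automatic. The worst case for a given
linearization is then either Lipschitzian or exactly \eqref{root}. For products of
half-lines, Lorentz cones, and semidefinite cones we find the best exponent in
\eqref{root} as a function of $K$ (Theorem~\ref{cones}). It is $1$ for polyhedral
cones, $2/3$ for a single nonpolyhedral Lorentz cone, and $1/2$ in every other case.
Thus the example in \cite{GM} is optimal for its cone, but one additional scalar
inequality makes \eqref{root} exact, even in convex programming.

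Let us compare this with earlier work. Square-root behavior under quadratic growth is
classical already in nonlinear programming; see \cite[Chapter~4]{BS}. Polyhedral
examples of it necessarily violate (D) or Robinson stability, so they say nothing
about our questions. A strongly convex semidefinite program with non-Lipschitzian
solutions appears in \cite[Example~4.54]{BS}. Ding, Sun and Zhang \cite{DSZ}
characterize robust isolated calmness of the primal-dual solution map, a property that
forces the multiplier to be unique. The analysis of \cite{GM} was extended to implicit
constraints with polyhedral target sets by Benko, Gfrerer and Outrata \cite{BGO}, and
Benko \cite{B} explained the derivative formulas there by inner calmness properties of
multiplier maps. It is a known idea to derive Lipschitzian stability from an error
bound for multipliers and a second-order condition; see \cite[Section~4.4]{BS} and
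Mordukhovich and Sarabi \cite[Theorem~5.9]{MS}. Openness of linear mappings on convex
sets was studied by Reif \cite{Re}, and Weis \cite{W} showed that it governs the
continuity of maximum-entropy inference. The multiplier set in our convex example is
the cone over a disk from \cite[Example~4.4]{W}. To our knowledge, the role of
openness in the stability of \eqref{pvs} and the resulting lower bounds are new.

The paper is organized as follows. Section~2 fixes the assumptions and terminology.
Section~3 proves the upper estimates, and Section~4 gives the lower bounds and the
characterization. Section~5 applies them to strict complementarity and to the cones of
conic programming. Section~6 contains concluding remarks.

All spaces are Euclidean and are identified with their duals. We write $K^\circ$ for
the negative polar of $K$ and $N_\Omega$ for the regular normal cone to a set
$\Omega$. Results of \cite{GM} are numbered as in its arXiv version of November 2017.

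\section{Standing Assumptions and Preliminaries}

{\bf Standing Assumptions:} The cone $K\subset E$ is closed and convex. The mappings
$G\colon P\times X\to E$ and $f\colon P\times X\to X$ are of class $C^2$ and $C^1$,
respectively. Moreover, $G(0,0)=0$ and $0\in S(0)$.\medskip

Put $A:=\nabla_xG(0,0)$, $B:=\nabla_pG(0,0)$, and $\xba:=-f(0,0)$. We call
$L:=(K,A,B,\xba)$ the {\em linearization} of \eqref{pvs}. {\em Robinson stability}
(RS) means that, for some $\kappa>0$,
\[
\dist\big(x;\Gamma(p)\big)\le\kappa\,\dist\big(G(p,x);K\big)
\quad\mbox{for all }(p,x)\mbox{ near the origin}.
\]
By \cite{Ro}, it follows from the {\em Robinson constraint qualification} (RCQ)
$K^\circ\cap\ker A^*=\{0\}$. Under RCQ there is $C>0$ with
$\norm\mu\le C\norm{A^*\mu}$ for all $\mu\in K^\circ$. For every $x\in\Gamma(p)$ we
have
\begin{equation}\label{normal}
\nabla_xG(p,x)^*\mu\in N_{\Gamma(p)}(x)\quad\mbox{whenever }\mu\in K^\circ
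\mbox{ and }\ip{\mu,G(p,x)}=0
\end{equation}
by \cite[Theorem~6.14]{RW}. Conversely, under RS and for $(p,x)$ near the origin,
every $x^*\in N_{\Gamma(p)}(x)$ has the form \eqref{normal} with
$\norm\mu\le\kappa\norm{x^*}$; see \cite[Proposition~2.1]{GM}.

The {\em multiplier set}, its {\em projection}, and its {\em fibers} are
\[
M:=\{\mu\in K^\circ\mid A^*\mu=\xba\},\qquad R:=B^*M,\qquad
M[b]:=\{\mu\in M\mid B^*\mu=b\}.
\]
The convex set $M$ is nonempty under RS and compact under RCQ. Whenever we speak of a
linearization, we assume that $M\ne\emptyset$. {\em Strict complementarity} (SC) means
that $M\cap\ri K^\circ\ne\emptyset$. The {\em critical cone} and the
{\em characteristic subspace} are
\[
\K:=\{u\mid Au\in K,\ \ip{\xba,u}=0\},\qquad
\Pp:=\big\{q\mid Bq\in AX+\big(K\cap(-K)\big)\big\}.
\]
Choose a linear mapping $\Pi\colon\Pp\to X$ with $Bq-A\Pi q\in K\cap(-K)$. Since
$K^\circ$ is orthogonal to $K\cap(-K)$,
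\begin{equation}\label{char}
\ip{\mu-\nu,Bq}=\ip{A^*\mu-\xba,\Pi q}\quad\mbox{for all }
\mu\in K^\circ,\ \nu\in M,\ q\in\Pp.
\end{equation}

Put $Q(u):=\nabla^2_{xx}G(0,0)(u,u)$ and
$F_\mu:=\nabla_xf(0,0)+\nabla^2_{xx}\ip{\mu,G}(0,0)$. The second-order condition of
\cite[Theorem~6.1]{GM}, written in the reduced data, is the following.
\begin{itemize}
\item[\bf(D)] If $0\ne u\in\K$ and $\mu\in M$ maximizes $\ip{\cdot,Q(u)}$ over its
fiber $M[B^*\mu]$, then $-F_\mu u\notin N_\K(u)$.
\end{itemize}
Since $N_\K(u)=\K^\circ\cap u^\perp$, its conclusion says that $\ip{F_\mu u,u}>0$ or
that $\ip{F_\mu u,\tilde u}<0$ for some $\tilde u\in\K$, which is the form used in
\cite{GM}. The next two properties depend only on the linearization. Here
$0<\theta\le1$.
\begin{itemize}
\item[\bf(O)] The mapping $B^*\colon M\to R$ is open. That is, if $\nu\in M$ and
$R\ni b_k\to B^*\nu$, then there are $\nu_k\in M[b_k]$ with $\nu_k\to\nu$.
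\item[\bf(H$_\theta$)] For every $\rho>0$ there is $C>0$ such that
$\dist(B^*\mu;R)\le C\norm{A^*\mu-\xba}^\theta$ for all $\mu\in K^\circ$ with
$\norm\mu\le\rho$.
\end{itemize}

Let $\ph\colon[0,\infty)\to[0,\infty)$ be nondecreasing with $\ph(0)=0$. We say that
the system, or its solution map $S$, has {\em modulus} $\ph$ if for some $\ell>0$
\begin{equation}\label{modulus}
\norm x\le\ell\big(\norm p+\ph(\dist(p;\Pp))\big)
\quad\mbox{for all }(p,x)\in\gph S\mbox{ near the origin}.
\end{equation}
It has {\em order} $\alpha$ if this holds with $\ph(\delta)=\delta^\alpha$. Order $1$
is isolated calmness, and order $1/2$ is \eqref{root}. We call $\ph$ {\em small} if
$\ph(\delta)=o(\sqrt\delta)$ as $\delta\downarrow0$.

Finally, $\V(L)$ denotes the class of systems having the linearization $L$ {\em up to
free variables}. These are the systems \eqref{pvs} with a parameter space $P\times P'$
and a decision space $X\times X'$, for arbitrary $P'$ and $X'$, whose linearization is
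$\big(K,(A,0),(B,0),(\xba,0)\big)$. They all have the same multipliers and fibers.
Their critical cone is $\K\times X'$, and their characteristic subspace is
$\Pp\times P'$. Each of RCQ, SC, (O), and (H$_\theta$) holds for them exactly when it
holds for $L$.

\section{Upper Estimates under Robinson Stability}

We first examine solutions that move faster than the parameter. The argument follows
the proof of \cite[Lemma~4.1]{GM}. The difference is that the multiplier used for
comparison may vary along the sequence.

\begin{lemma}[\bf limits of fast solutions]\label{blow}
Assume RS. Let $(p_k,x_k)\in\gph S$ tend to the origin with $t_k:=\norm{x_k}>0$ and
$\norm{p_k}=o(t_k)$, and put $\delta_k:=\dist(p_k;\Pp)$. Along a subsequence there are
$\mu_k\in K^\circ$ with
\[
\mu_k\to\mu\in M,\qquad\norm{\mu_k}\le\rho:=\kappa(\norm{\xba}+1),\qquad
\norm{A^*\mu_k-\xba}=O(t_k)
\]
for which the following holds. If every $\nu\in M[B^*\mu]$ is the limit of some
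$\nu_k\in M$ satisfying
\begin{equation}\label{access}
\delta_k\norm{B^*(\mu_k-\nu_k)}=o(t_k^2),
\end{equation}
then {\rm(D)} fails.
\end{lemma}
\pf Put $z_k:=(p_k,x_k)$. For large $k$, RS provides $\mu_k\in K^\circ$ with
$\norm{\mu_k}\le\rho$, $\ip{\mu_k,G(z_k)}=0$, and $f(z_k)+\nabla_xG(z_k)^*\mu_k=0$.
Along a subsequence, $\mu_k\to\mu\in M$ and $z_k/t_k\to(0,u)$ with $\norm u=1$. The
residuals
\[
r_k:=A^*\mu_k-\xba=-\big(f(z_k)-f(0,0)\big)-\big(\nabla_xG(z_k)-A\big)^*\mu_k
\]
satisfy $r_k/t_k\to-F_\mu u$. From $G(z_k)/t_k\to Au$ we get $Au\in K$ and
$\ip{\mu,Au}=0$, so $u\in\K$. For $w\in\K$ we have $\ip{r_k,w}=\ip{\mu_k,Aw}\le0$.
Hence $-F_\mu u\in\K^\circ$, and in particular $\ip{F_\mu u,u}\ge0$.

Take $\nu\in M[B^*\mu]$ and $\nu_k\to\nu$ as in \eqref{access}. Split $p_k$ into its
components in $\Pp$ and $\Pp^\perp$. Applying \eqref{char} to the first and
\eqref{access} to the second gives $\ip{\mu_k-\nu_k,Bp_k}=o(t_k^2)$. Since
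$\nu_k\in K^\circ$ and $G(z_k)\in K$, Taylor's formula yields
\[
0\le\ip{\mu_k-\nu_k,G(z_k)}
=\ip{r_k,x_k}+\tfrac12t_k^2\ip{\mu-\nu,Q(u)}+o(t_k^2).
\]
Therefore $0\le\ip{F_\mu u,u}\le\frac12\ip{\mu-\nu,Q(u)}$ for all $\nu\in M[B^*\mu]$.
Thus $\mu$ maximizes $\ip{\cdot,Q(u)}$ over its fiber. The choice $\nu=\mu$ gives
$\ip{F_\mu u,u}=0$, and so $-F_\mu u\in N_\K(u)$.\h

Assertion (i) of the next theorem is implicit in the proof of
\cite[Theorem~6.1]{GM}. We record it because Section~4 shows that it is optimal too.

\begin{theorem}[\bf improvements of the square root]\label{upper}
Assume RS and {\rm(D)}.

{\bf(i)} We have $\norm x=o(\sqrt{\norm p})$ as $(p,x)$ tends to the origin in
$\gph S$.

{\bf(ii)} If {\rm(O)} holds, then $S$ has a small modulus.

{\bf(iii)} If {\rm(O)} and {\rm(H$_\theta$)} hold, then $S$ has order $1/(2-\theta)$.
\end{theorem}
\pf If (i) fails, there is a sequence as in Lemma~\ref{blow} with
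$\delta_k\le\norm{p_k}=O(t_k^2)$. The constant sequences $\nu_k:=\nu$ then satisfy
\eqref{access}, which contradicts (D).

Now assume (O). With $\rho$ from Lemma~\ref{blow}, define
\[
\omega(s):=\sup\big\{\dist(B^*\mu;R)\,\big|\;\mu\in K^\circ,\ \norm\mu\le\rho,\
\norm{A^*\mu-\xba}\le s\big\}.
\]
This function is bounded and nondecreasing, and $\omega(s)\to0$ as $s\downarrow0$ by
compactness. We claim that for some $\ell>0$ every $(p,x)\in\gph S$ near the origin
satisfies
\begin{equation}\label{alt}
\norm x\le\ell\norm p\quad\mbox{or}\quad
\norm x^2\le\ell\,\delta\,\omega(\ell\norm x),\qquad\mbox{where }\delta:=\dist(p;\Pp).
\end{equation}
Otherwise there is a sequence as in Lemma~\ref{blow} with $t_k>k\norm{p_k}$ and
$t_k^2>k\delta_k\omega(kt_k)$. Take $\mu_k\to\mu$ from that lemma, and choose
$b_k\in R$ with $\norm{B^*\mu_k-b_k}\le\dist(B^*\mu_k;R)+t_k^2$. Then
$b_k\to B^*\mu$. By (O), every $\nu\in M[B^*\mu]$ is a limit of points
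$\nu_k\in M[b_k]$. For large $k$ we get
\[
\delta_k\norm{B^*(\mu_k-\nu_k)}\le\delta_k\omega(kt_k)+\delta_kt_k^2=o(t_k^2).
\]
This contradicts (D) and proves \eqref{alt}.

Since $\omega$ is bounded, the second alternative in \eqref{alt} gives
$\norm x\le C\sqrt\delta$. Substituting this back yields
$\norm x\le\big(\ell\delta\,\omega(\ell C\sqrt\delta)\big)^{1/2}$, and the right-hand
side is a small function of $\delta$. This proves (ii). Under (H$_\theta$) we have
$\omega(s)\le Cs^\theta$. The second alternative then gives
$\norm x^{2-\theta}\le C\ell^{1+\theta}\delta$, which proves (iii).\h

\section{Lower Bounds and the Characterization}

In this section we turn an arbitrary failure of (O) into a system for which
\eqref{root} is exact. The first step produces complementary pairs whose multipliers
approach one fiber but stay below the maximum of a linear function on it.

\begin{lemma}[\bf complementary pairs near a point of nonopenness]\label{pairs}
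Let $L$ satisfy RCQ and violate {\rm(O)}. Then there are $e\in E$, $c\in\R$, $b\in R$,
and $\mu^+\in M[b]$ with $\ip{\mu^+,e}>c$, together with $s_0\in(0,1]$ and a positive
function $\lambda_0$ on $(0,s_0)$, having the following property. For all
$s\in(0,s_0)$ and $\eta\in(0,1]$ there are $\mu\in K^\circ$, $(p,x)\in P\times X$, and
$\lambda\in[\lambda_0(s),1]$ such that
\begin{gather}
Ax+Bp+\eta\lambda e\in K\cap\mu^\perp,\qquad A^*\mu=\xba-x,\qquad\ip{\mu,e}=c,
\label{pair1}\\
\norm{B^*\mu-b}\le2s,\qquad\norm x\le\sqrt\eta,\qquad\norm p\le\eta.\label{pair2}
\end{gather}
If $K$ is semialgebraic, we may take $\lambda_0(s)=s^{2d}$ with a positive integer $d$.
\end{lemma}
\pf Since (O) fails, there are $\mu^+\in M$, $\ve>0$, and
$R\ni b_k\to b:=B^*\mu^+$ with $\dist(\mu^+;M[b_k])\ge\ve$. Separation gives unit
vectors $e_k$ with $\ip{\nu,e_k}\le\ip{\mu^+,e_k}-\ve$ for all $\nu\in M[b_k]$. Pass
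to a subsequence with $e_k\to e$ and put $c:=\ip{\mu^+,e}-\ve/2$. As $M$ is bounded,
for large $k$ the fiber $M[b_k]$ is disjoint from
\[
Z:=\{\mu\in K^\circ\mid\ip{\mu,e}\ge c\}.
\]
For $b'\in R$ and $\eta\in(0,1]$ consider the convex function
\[
J_{\eta,b'}(\mu):=\eta^{-1}\norm{A^*\mu-\xba}^2+\norm{B^*\mu-b'}^2.
\]
It is coercive on $K^\circ$ by RCQ, so it attains its minimum on $Z$. The function
$\Delta(b'):=\min_ZJ_{1,b'}$ is a squared distance and hence is continuous. Moreover,
$\Delta(b_k)>0$ for large $k$. Consequently,
\[
\psi(s):=\max\{\Delta(b')\mid b'\in R,\ \norm{b'-b}\le s\}>0\quad\mbox{for all }s>0.
\]

Fix $0<s<s_0:=\min\{1,\sqrt\ve\}$, a point $b'$ attaining this maximum, and
$\eta\in(0,1]$. Let $\mu$ minimize $J:=J_{\eta,b'}$ over $Z$. The point $\mu^+$
satisfies the scalar constraint in $Z$ strictly. So there is a Lagrange multiplier
$\lambda\ge0$ with $\lambda(\ip{\mu,e}-c)=0$ and
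\begin{equation}\label{lagr}
J(\mu)\le J(\nu)-2\lambda\big(\ip{\nu,e}-c\big)\quad\mbox{for all }\nu\in K^\circ.
\end{equation}
Taking $\nu=\mu^+$ gives $J(\mu)+\lambda\ve\le s^2$, and thus $\lambda\le1$. Taking
$\nu\in M[b']$, where $J$ vanishes, gives
\[
\psi(s)\le J(\mu)\le2C_0\lambda\quad\mbox{with}\quad
C_0:=\max_{\nu\in M}|\ip{\nu,e}-c|.
\]
Hence $\lambda\ge\lambda_0(s):=\psi(s)/(2C_0)>0$, and therefore $\ip{\mu,e}=c$.

Put $x:=\xba-A^*\mu$ and $p:=\eta(b'-B^*\mu)$. By \eqref{lagr}, the point $\mu$
minimizes $J-2\lambda\ip{\cdot,e}$ over $K^\circ$. It follows that
\[
Ax+Bp+\eta\lambda e=-\tfrac\eta2\big(\nabla J(\mu)-2\lambda e\big)
\in N_{K^\circ}(\mu)=K\cap\mu^\perp.
\]
This verifies \eqref{pair1}, while \eqref{pair2} follows from $J(\mu)\le s^2\le1$.

If $K$ is semialgebraic, so is $\psi$ by the Tarski--Seidenberg theorem.
Semialgebraic functions of one variable grow at most polynomially at infinity
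\cite[Section~2.6]{BCR}. Applying this to $r\mapsto1/\lambda_0(1/r)$ gives
$\lambda_0(s)\ge s^{2d}$ for some $d$, after decreasing $s_0$.\h

The second step supplies second-order data for which the conclusion of (D) fails only
at multipliers with $B^*\mu=b$ and $\ip{\mu,e}=c$. These multipliers will not be
maximal in their fiber, so (D) does not test them. Lemma~\ref{pairs} shows that
perturbed solutions approach them nevertheless.

\begin{theorem}[\bf exactness of the square root without openness]\label{lower}
Let $L$ satisfy RCQ and violate {\rm(O)}. In the estimates below, $p$ and $x$ stand
for the full parameter and decision vectors.

{\bf(i)} Some system in $\V(L)$ with affine $f$ and quadratic $G$ satisfies {\rm(D)}
and has no small modulus.

{\bf(ii)} For every small $\ph$, some system in $\V(L)$ satisfies {\rm(D)} and admits
no local estimate $\norm x\le\ell\big(\norm p+\ph(\norm p)\big)$.

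{\bf(iii)} If $K$ is semialgebraic and $\alpha>1/2$, then some system in $\V(L)$ with
affine $f$ and quadratic $G$ satisfies {\rm(D)} and admits no local estimate
$\norm x\le\ell\norm p^\alpha$.
\end{theorem}
\pf Take the data from Lemma~\ref{pairs}, identify $P$ with $\R^m$, and fix an integer
$N\ge1$.

{\em Step 1: a family of operators.} Let $X'$ consist of the vectors $y$ with blocks
$y_0,v_{ji},w_{ji}\in\R^2$, where $1\le j\le m$ and $1\le i\le N$. Write $v_{j0}:=y_0$,
and let $\Omega$ be the rotation of $\R^2$ by $\pi/2$. Define a quadratic mapping
$H\colon X'\to\R^m$ by $H_j(y):=\sum_{i=1}^N\ip{w_{ji},v_{j,i-1}}$. For $a\in\R$ and
$\beta\in\R^m$ define a linear operator on $X'$ by
\[
T_{a,\beta}\,y:=\nabla_y\Big(\frac a2\norm{y_0}^2+\ip{\beta,H(y)}
-\sum_{j,i}\ip{w_{ji},v_{ji}}\Big)+\Theta y.
\]
Here $\Theta y$ has the block $\Omega v_{jN}$ in position $v_{jN}$ for each $j$, and
zeros elsewhere. The blocks of $T_{a,\beta}\,y$ are
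\[
\begin{array}{ll}
ay_0+\sum_j\beta_jw_{j1}\ \mbox{ in position }y_0,\quad&
\beta_jv_{j,i-1}-v_{ji}\ \mbox{ in position }w_{ji},\\[1mm]
\beta_jw_{j,i+1}-w_{ji}\ \mbox{ in position }v_{ji}\ (1\le i<N),\quad&
\Omega v_{jN}-w_{jN}\ \mbox{ in position }v_{jN}.
\end{array}
\]
All blocks other than the first vanish if and only if
\begin{equation}\label{chain}
v_{ji}=\beta_j^{\,i}\,y_0\quad\mbox{and}\quad w_{ji}=\beta_j^{\,2N-i}\,\Omega y_0
\quad\mbox{for all }j,i.
\end{equation}
In that case $H(y)=0$, because $\Omega y_0\perp y_0$, and the first block equals
\begin{equation}\label{schur}
ay_0+\sigma(\beta)\,\Omega y_0\quad\mbox{with}\quad
\sigma(\beta):=\sum_j\beta_j^{2N}\le\norm\beta^{2N}.
\end{equation}
Thus $T_{a,\beta}\,y=0$ with $y\ne0$ forces $y_0\ne0$, $a=0$, and $\beta=0$.

{\em Step 2: the system.} Let $y^\sharp\in X'$ have the block $(0,1)$ in position
$y_0$ and zeros elsewhere. With one additional parameter $\tau\in\R$, define
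\[
G(p,\tau,x,y):=Ax+B\big(p+H(y)\big)+\tfrac12\norm{y_0}^2e,\qquad
f(p,\tau,x,y):=\big(x-\xba,\ T_{-c,-b}\,y-\tau y^\sharp\big).
\]
This system belongs to $\V(L)$. Given $\mu\in E$, put $a:=\ip{\mu,e}-c$ and
$\beta:=B^*\mu-b$. Then
\begin{equation}\label{kkt}
f+(\nabla_{(x,y)}G)^*\mu=\big(x-\xba+A^*\mu,\ T_{a,\beta}\,y-\tau y^\sharp\big),
\qquad F_\mu(u,y)=(u,\,T_{a,\beta}\,y).
\end{equation}
To verify (D), suppose that $\mu\in M$, $0\ne(u,y)\in\K\times X'$, and
$-F_\mu(u,y)\in N_\K(u)\times\{0\}$. The inclusion $-u\in N_\K(u)$ gives $u=0$. Hence
$y\ne0$ and $T_{a,\beta}\,y=0$. By Step~1 we have $y_0\ne0$, $\mu\in M[b]$, and
$\ip{\mu,e}=c$. Since $Q(u,y)=2BH(y)+\norm{y_0}^2e$ and $\mu^+\in M[b]$,
\[
\ip{\mu^+-\mu,Q(u,y)}=\norm{y_0}^2\big(\ip{\mu^+,e}-c\big)>0.
\]
So $\mu$ is not a maximizer in its fiber, and (D) holds.

{\em Step 3: solutions.} Given $s$ and $\eta$, take $\mu,p,x,\lambda$ from
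Lemma~\ref{pairs}. Then $a=0$ and $\norm\beta\le2s$. Put $t:=\sqrt{2\eta\lambda}$,
$y_0:=(t,0)$, and $\tau:=\sigma(\beta)t$, and define the other blocks of $y$ by
\eqref{chain}. We get $G(p,\tau,x,y)=Ax+Bp+\eta\lambda e\in K\cap\mu^\perp$. The first
expression in \eqref{kkt} vanishes by \eqref{pair1} and \eqref{schur}. Hence
$(x,y)\in S(p,\tau)$ by \eqref{normal}, and
\begin{equation}\label{sizes}
\norm{(x,y)}\ge t,\qquad2\eta\lambda_0(s)\le t^2\le2\eta,\qquad
\norm p\le\eta,\qquad0\le\tau\le(2s)^{2N}t.
\end{equation}
These points tend to the origin as $\eta\downarrow0$, uniformly in $s$.

{\em Step 4: conclusions.} For (i) take $N=1$, and suppose that \eqref{modulus} holds
with a small $\ph$. The distance from $(p,\tau)$ to the characteristic subspace
$\Pp\times\R$ is at most $\eta$. So $t\le\ell(\eta+4s^2t+\ph(\eta))$ for small $\eta$.
Fix $s$ with $8\ell s^2\le1$. Then
$\sqrt{2\eta\lambda_0(s)}\le2\ell(\eta+\ph(\eta))$, which is false as
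$\eta\downarrow0$.

For (ii) take $N=1$ and $s_k\downarrow0$. By \eqref{sizes} we can choose the numbers
$\eta_k$ successively so small that the corresponding solutions satisfy
$\eta_k+\ph(\eta_k)\le t_k/k$ and $t_{k+1}\le t_k/4$. Let $\chi$ be a smooth function
supported in $(\frac12,\frac32)$ with $\chi(1)=1$, and put
$\gamma(t):=\sum_k\tau_k\chi(t/t_k)$. The summands have disjoint supports, and
$\tau_k/t_k\to0$. Hence $\gamma$ is $C^1$ with $\gamma(0)=\gamma'(0)=0$. In $f$,
replace the parameter $\tau$ by the value of $\gamma$ at the first coordinate of
$y_0$. This changes neither $F_\mu$ nor $Q$, so (D) still holds. Now
$(x_k,y_k)\in S(p_k)$, and
$\norm{(x_k,y_k)}\ge t_k\ge k\big(\norm{p_k}+\ph(\norm{p_k})\big)$ with $t_k>0$.

For (iii) choose $N$ with $4N\alpha>2N+d$ and put $\eta:=s^{4N}$. By \eqref{sizes} we
have $\norm{(p,\tau)}=O(s^{4N})$ and $t\ge s^{2N+d}$. Thus
$\norm{(p,\tau)}^\alpha=o(t)$ as $s\downarrow0$.\h

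We can now prove the main result.

\begin{theorem}[\bf exact conditions for improving the square root]\label{main}
Let $L$ be a linearization satisfying RCQ, let $\alpha\in(1/2,1]$, and put
$\theta:=2-1/\alpha$.

{\bf(i)} Every system in $\V(L)$ satisfying {\rm(D)} has a small modulus if and only
if {\rm(O)} holds.

{\bf(ii)} Every system in $\V(L)$ satisfying {\rm(D)} has order $\alpha$ if and only
if {\rm(O)} and {\rm(H$_\theta$)} hold.

\noindent Both equivalences remain true if only affine $f$ and $G$ of degree at most
two are admitted.
\end{theorem}
\pf Sufficiency follows from Theorem~\ref{upper}, and the necessity of (O) from
Theorem~\ref{lower}(i). To show that (H$_\theta$) is necessary in (ii), take
$G(p,x):=Ax+Bp$ and $f(p,x):=x-\xba$. Here $F_\mu$ is the identity, so (D) holds. For
small $p$ the set $S(p)$ consists of the projection $x(p)$ of $\xba$ onto the convex
set $\Gamma(p)$, and $x(0)=0$. Since $\dist(0;\Gamma(p))\to0$ by RS, the points $x(p)$
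stay bounded as $p\to0$, and each cluster point is a nearest point to $\xba$ in
$\Gamma(0)$. Thus $x(p)\to0$. If $S$ has order $\alpha$, it follows that
$\norm{x(p)}\le\ell\norm p^\alpha$ for some $\ell$ and all small $p$.

For a unit vector $q\in P$ and $s\ge0$ put
\[
h_q(s):=\max\big\{\ip{B^*\nu,q}\,\big|\;\nu\in K^\circ,\ \norm{A^*\nu-\xba}\le s\big\}.
\]
The feasible sets are compact by RCQ, so $h_q(s)\to h_q(0)$ as $s\downarrow0$. Given a
small $s>0$, let $\delta:=(s/\ell)^{1/\alpha}$ and $x:=x(\delta q)$. Then
$\norm x\le s$, and there is $\mu\in K^\circ$ with $A^*\mu=\xba-x$ and
$\ip{\mu,Ax+\delta Bq}=0$. Every $\nu\in K^\circ$ with $\norm{A^*\nu-\xba}\le2s$
satisfies $\ip{\nu-\mu,Ax+\delta Bq}\le0$, whence
\[
\delta\ip{B^*(\nu-\mu),q}\le\norm{A^*(\nu-\mu)}\,\norm x\le3s^2.
\]
This shows that $h_q(2s)-h_q(s)\le3\ell^{1/\alpha}s^\theta$. Summing over
$s/2,s/4,\ldots$ gives $h_q(s)\le h_q(0)+Cs^\theta$ for all small $s$, uniformly in
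$q$. As $q\mapsto h_q(0)$ is the support function of the compact convex set $R$, we
obtain the inequality in (H$_\theta$) whenever $\norm{A^*\mu-\xba}$ is small. For the
remaining $\mu$ in a bounded set it holds with a larger constant.\h

\section{Applications to Strict Complementarity and Conic Programming}

We begin with settings in which (O) and (H$_\theta$) can be checked directly. The
error bounds are standard, and we include their proofs for completeness.

\begin{proposition}[\bf verifiable cases]\label{cases}
Assume RS.

{\bf(i)} Property {\rm(O)} holds if $K$ is polyhedral, if $\Pp$ has codimension at
most one, or if $K$ is a Lorentz cone.

{\bf(ii)} Property {\rm(H$_1$)} holds if $K$ is polyhedral, if $\Pp=P$, or under SC.
Property {\rm(H$_{1/2}$)} holds if $K$ is a Lorentz cone.
\end{proposition}
\pf Hoffman's error bound \cite{H} gives (O) whenever $M$ is polyhedral, and (H$_1$)
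whenever $K$ is polyhedral. If $\Pp=P$, then (H$_1$) follows from \eqref{char}.

By \eqref{char} we also have $R-R\subset\Pp^\perp$. So $R$ lies in a line if $\Pp$ has
codimension at most one. Let $\nu\in M[b]$, and let $b_k\to b$ in $R$ from one side.
Fix $b'\in R$ on that side and $\nu'\in M[b']$. For large $k$ we have
$b_k=(1-s_k)b+s_kb'$ with $0\le s_k\to0$. The points $(1-s_k)\nu+s_k\nu'$ verify (O).

Assume SC, and let $E_0$ be the span of $K^\circ$. Choose $\bar\mu\in M$ and $\ve>0$
such that $K^\circ$ contains the closed $\ve$-ball of $E_0$ around $\bar\mu$. Given
$\mu\in K^\circ$, the residual $r:=A^*(\mu-\bar\mu)$ equals $A^*\zeta$ for some
$\zeta\in E_0$ with $\norm\zeta\le C\norm r$. Put $s:=\norm\zeta/\ve$. Then
$s\bar\mu-\zeta\in K^\circ$, and so $\nu:=(\mu+s\bar\mu-\zeta)/(1+s)$ belongs to $M$.
The bound $\norm{\nu-\mu}\le\norm\zeta+s\norm{\bar\mu-\mu}$ proves (H$_1$).

Now let $K$ be a Lorentz cone, and put $V:=\{\mu\mid A^*\mu=\xba\}$. Suppose first
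that $V$ misses $\inte K^\circ$. Separation gives $0\ne n\in K$ orthogonal to $V$. The
face $\Phi:=K^\circ\cap n^\perp$ is a ray or $\{0\}$. So $M=\Phi\cap V$ is polyhedral,
and (O) holds. On bounded subsets of $K^\circ$ the quadratic inequality defining the
cone gives $\dist(\mu;\Phi)\le C|\ip{n,\mu}|^{1/2}$, while
$|\ip{n,\mu}|\le C\norm{A^*\mu-\xba}$. Hoffman's bound for $\Phi\cap V$ now yields
(H$_{1/2}$).

Suppose next that $V$ meets $\inte K^\circ$. Then SC gives (H$_1$), and hence
(H$_{1/2}$). It remains to prove (O). For each $q\in P$, RS provides points of
$\Gamma(\delta q)$ of norm $O(\delta)$, and in the limit a vector $w$ with
$Aw+Bq\in K$. If $\xba=0$, this gives $\ip{\mu,Bq}\le0$ for all $\mu\in M$ and all $q$.
Then $R=\{0\}$ and (O) is trivial.

Let $\xba\ne0$ and $b\in R$. If $M[b]$ meets $\inte K^\circ$, then it meets $\ri M$,
and so $b\in\ri R$. At such a point the convex-graph mapping $M[\cdot]$ is inner
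semicontinuous relative to $R$ by \cite[Theorem~5.9(b)]{RW}. Otherwise $M[b]$ is a
convex subset of the boundary of $K^\circ$ and therefore lies in a ray. As $0\notin V$,
it is a single point $\nu$. Let $\nu_k\in M[b_k]$ with $b_k\to b$. If
$\norm{\nu_k-\nu}\ge\ve$ along a subsequence, then the points of the segments
$[\nu,\nu_k]$ at distance $\ve$ from $\nu$ have a cluster point in $M[b]$, which is
impossible. Thus $\nu_k\to\nu$.\h

In particular, Theorem~\ref{upper}(iii) contains both cases of
\cite[Theorem~6.2(i)]{GM}. Under strict complementarity we obtain the following.

\begin{corollary}[\bf dichotomy under strict complementarity]\label{dich}
{\bf(i)} Let $L$ satisfy RCQ and SC. If {\rm(O)} holds, then every system in $\V(L)$
satisfying {\rm(D)} is isolatedly calm. Otherwise one of them has no small modulus.

{\bf(ii)} Let a system satisfy RS, SC, and {\rm(D)}. It is isolatedly calm if $K$ is a
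Lorentz cone or $\Pp$ has codimension at most one. In all cases, its restriction to
each line through the origin of $P$ is isolatedly calm.
\end{corollary}
\pf All but the last claim follow from Theorems~\ref{upper} and \ref{main} and
Proposition~\ref{cases}. Restricting the parameter to a line preserves RS and SC. It
can only enlarge the fibers, so (D) is preserved as well. The restricted system has a
characteristic subspace of codimension at most one.\h

The mapping $f$ in Theorem~\ref{lower} is not a gradient. The next example shows that
the square root is also exact in convex programming. It further shows that (D) cannot
replace the condition on all multipliers in \cite[Theorem~6.2(ii)]{GM}.

\begin{example}[\bf exactness of the square root for convex programs]\label{ex}
{\rm For $y\in\R^n$ put $y_{n+1}:=0$, and for $p\in\R^3$ define
\[
Y(y):=\sum_{i=1}^n\begin{pmatrix}y_{i+1}^2&-y_iy_{i+1}\\-y_iy_{i+1}&y_i^2\end{pmatrix},
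\qquad U(p):=\begin{pmatrix}0&p_1\\p_1&-p_2\end{pmatrix}.
\]
Consider the following program in the variable $x=(\xi,y)\in\R\times\R^n$:
\begin{equation}\label{prog}
\min\ \xi-p_3y_1\quad\mbox{subject to}\quad Y(y)+U(p)\preceq\xi I,\quad\norm y^2\le\xi.
\end{equation}
For $z\in\R^2$ we have $\ip{z,Y(y)z}=\sum_i(z_1y_{i+1}-z_2y_i)^2$. Hence for
$W\succeq0$ the quadratic form $\ip{W,Y(\cdot)}$ is positive semidefinite, and it is
positive definite if $W_{22}>0$. So \eqref{prog} is convex. Large $\xi$ gives a Slater
point. The solution map is therefore \eqref{pvs}, where $f$ is the gradient of the
cost and
\[
G=\big(Y(y)+U(p)-\xi I,\ \norm y^2-\xi\big),\qquad K=K_0:=-(\Sy^2_+\times\R_+).
\]
At the origin RCQ and SC hold, and
\begin{gather*}
M=\{(W,\zeta)\mid W\succeq0,\ \zeta\ge0,\ {\rm tr}\,W+\zeta=1\},\qquad
B^*(W,\zeta)=(2W_{12},-W_{22},0),\\
\K=\{0\}\times\R^n,\qquad\Pp=\{p\mid p_1=p_2=0\}.
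\end{gather*}

{\em Condition {\rm(D)} holds.} For $\mu=(W,\zeta)\in M$ and $u=(0,y)\ne0$ we have
\[
\ip{F_\mu u,u}=\ip{\mu,Q(u)}=2\ip{W,Y(y)}+2\zeta\norm y^2.
\]
This is positive if $W_{22}>0$. If $W_{22}=0$, then $W_{12}=0$, and the fiber of $\mu$
contains $(0,1)$, where the value is positive. Thus $\ip{F_\mu u,u}>0$ for every
maximizer $\mu$ in a fiber.

{\em Solutions exist and are unique for all $p$.} Existence follows from
$\xi\ge\norm y^2$. Fix a Lagrange multiplier $(W,\zeta)$ of \eqref{prog}, which
belongs to $M$. Every solution minimizes $\ip{W,Y(y)}+\zeta\norm y^2-p_3y_1$. This
function is strictly convex unless $\zeta=0$ and $W={\rm diag}(1,0)$. In that case its
minimizers have $y_i=0$ for $i\ge2$, and complementarity gives $\xi=0$, so $y=0$. In
both cases $y$ is unique, and it determines $\xi$.

{\em A family of solutions.} For $0<s<1/2$ and $t>0$ put
\[
y_i:=ts^{i-1}\sum_{j=0}^{n-i}s^{2j},\quad\xi:=\norm y^2,\quad
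p_1:=\frac{y_1^2}s-Y_{12}(y),\quad p_2:=\frac{y_1^2}{s^2},\quad
p_3:=\frac{2ts^{2n}}{1+s^2}.
\]
Since $Y_{11}(y)=\xi-y_1^2$ and $Y_{22}(y)=\xi$, we get
\[
\xi I-Y(y)-U(p)=\frac{y_1^2}{s^2}\begin{pmatrix}s^2&-s\\-s&1\end{pmatrix}\succeq0.
\]
This matrix is complementary to $W:=zz^T/(1+s^2)$ with $z:=(1,s)$. The differences
$d_i:=y_{i+1}-sy_i$ equal $-ts^{2n-i}$. So the gradient of
$\ip{z,Y(\cdot)z}=\sum_id_i^2$ at $y$ has the first entry $-2sd_1=2ts^{2n}$ and the
further entries $2(d_{i-1}-sd_i)=0$. Thus $(W,0)$ is a Lagrange multiplier, and
$S(p)=\{(\xi,y)\}$. With an absolute constant $C$ we have
\[
t\le\norm y\le2t,\qquad\dist(p;\Pp)\le Ct^2/s^2,\qquad0\le p_3\le2ts^{2n}.
\]

If $S$ had a small modulus, then dividing \eqref{modulus} by $t$ and letting
$t\downarrow0$ would give $1\le2\ell s^{2n}$ for every $s\in(0,1/2)$. This is
impossible. So {\em $S$ has no small modulus, already for $n=1$}, although it is
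isolatedly calm along every line by Corollary~\ref{dich}. Moreover, the choice
$t=s^{2n+2}$ gives $\norm p=O(s^{4n+2})$. An estimate $\norm x\le\ell\norm p^\alpha$
therefore requires $\alpha\le(n+1)/(2n+1)$. This bound tends to $1/2$ as $n\to\infty$,
while the cone and the number of parameters stay fixed.}
\end{example}

In the final theorem we identify $\Sy^2_+$ with the three-dimensional Lorentz cone.

\begin{theorem}[\bf best exponent for the cones of conic programming]\label{cones}
Let $K$ be a finite product of half-lines, Lorentz cones, and cones $\Sy^l_+$.
Consider all systems \eqref{pvs} with the cone $K$ that satisfy RS and {\rm(D)}.

{\bf(i)} If $K$ is polyhedral, then all of them have order $1$.

{\bf(ii)} If $K$ is a single Lorentz cone of dimension at least three, then all of
them have order $2/3$, and one of them has no larger order.

{\bf(iii)} In every other case all of them have order $1/2$, and one of them has no
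small modulus. It can be chosen as a convex program with two variables, three
parameters, quadratic data, unique solutions, a Slater point, and SC.
\end{theorem}
\pf Assertion (i) and the order $1/2$ in (iii) are
\cite[Theorems~6.2(i) and 6.1]{GM}. The order $2/3$ in (ii) follows from
Theorem~\ref{upper}(iii) and Proposition~\ref{cases}.

That the rate $2/3$ occurs is known from \cite[Example~6.4]{GM}. It can also be seen
as follows. Take $K=\Sy^2_+$, $Ax={\rm diag}(x_1,x_2)$, and $\xba=(-1,0)$, and let $Bp$
have zero diagonal and the off-diagonal entry $p$. Then RCQ holds and $R=\{0\}$. For
$z=(1,s)$ the matrix $\mu=-zz^T$ satisfies $\norm{A^*\mu-\xba}=s^2$ and
$|B^*\mu|=2|s|$. So (H$_\theta$) fails for every $\theta>1/2$, and the projection
system in the proof of Theorem~\ref{main} has no order above $2/3$. Appending zero
coordinates to $G$ gives the same example in every larger Lorentz cone.

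In case (iii) there is a linear mapping $\iota\colon\Sy^2\times\R\to E$ with
$\iota^{-1}(K)=K_0$ and $-\iota(I,1)\in\inte K$. We define $-\iota(W,\zeta)$ factor by
factor. If $K$ has a factor $\Sy^l_+$ with $l\ge3$, put ${\rm diag}(W,\zeta I)$ there.
Otherwise $K$ has at least two factors, one of which is a nonpolyhedral Lorentz cone,
and we embed $W$ into it as above. In all remaining factors put $\zeta$ times an
interior point.

Now replace $G$ by $\iota\circ G$ in Example~\ref{ex} with $n=1$. The feasible sets,
solutions, and Slater points are preserved. A suitable positive multiple of any
$\mu\in\inte K^\circ$ is a multiplier, so SC holds. Since the range of $\iota$ meets
$\inte K$, we have $\iota^*K^\circ=K_0^\circ$. Hence $\iota^*$ maps each new fiber
onto the corresponding old one and preserves $\ip{\mu,Q(u)}$ and $F_\mu$. Thus (D)
holds as well.\h

\section{Concluding Remarks}

The estimate \eqref{root} of Gfrerer and Mordukhovich cannot be improved under its own
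assumptions, even if convexity, the Slater condition, and strict complementarity are
added. The obstruction is that a limit of multipliers which are maximal in their
fibers need not be maximal in its own fiber, so that (D) never tests it. Property (O)
removes this obstruction. Under RCQ, properties (O) and (H$_\theta$) are exactly the
first-order information needed to improve the exponent throughout $\V(L)$.

Two restrictions of the necessity results suggest further work. First, they assume
RCQ, because Robinson stability alone need not survive the addition of second-order
terms. Second, the construction for an arbitrary linearization uses free variables and
a nonsymmetric Jacobian of $f$. Theorem~\ref{cones} shows that the worst exponent for
each standard cone already occurs in optimization problems. We do not determine the
exact condition on an individual linearization when $f$ is required to be a gradient.

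{\small
\begin{thebibliography}{99}
\bibitem{B} M. Benko, On inner calmness*, generalized calculus, and derivatives of the
normal cone mapping, {\em J. Nonsmooth Anal. Optim.} 2 (2021); arXiv:1910.13309.
\bibitem{BGO} M. Benko, H. Gfrerer and J. V. Outrata, Stability analysis for
parameterized variational systems with implicit constraints, {\em Set-Valued Var.
Anal.} 28 (2020); arXiv:1902.07464.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, {\em Real Algebraic Geometry},
Springer, Berlin, 1998.
\bibitem{BS} J. F. Bonnans and A. Shapiro, {\em Perturbation Analysis of Optimization
Problems}, Springer, New York, 2000.
\bibitem{DSZ} C. Ding, D. Sun and L. Zhang, Characterization of the robust isolated
calmness for a class of conic programming problems, {\em SIAM J. Optim.} 27 (2017);
arXiv:1601.07418.
\bibitem{GM} H. Gfrerer and B. S. Mordukhovich, Second-order variational analysis of
parametric constraint and variational systems, {\em SIAM J. Optim.} 29 (2019);
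arXiv:1711.07082.
\bibitem{H} A. J. Hoffman, On approximate solutions of systems of linear inequalities,
{\em J. Res. Nat. Bur. Standards} 49 (1952), 263--265.
\bibitem{MS} B. S. Mordukhovich and M. E. Sarabi, Criticality of Lagrange multipliers
in variational systems, {\em SIAM J. Optim.} 29 (2019); arXiv:1808.03802.
\bibitem{Re} J. Reif, (P)-sets, quasipolyhedra and stability, {\em Comment. Math.
Univ. Carolin.} 20 (1979), 757--763.
\bibitem{Ro} S. M. Robinson, Stability theory for systems of inequalities, Part II:
Differentiable nonlinear systems, {\em SIAM J. Numer. Anal.} 13 (1976), 497--513.
\bibitem{RW} R. T. Rockafellar and R. J-B Wets, {\em Variational Analysis}, Springer,
Berlin, 1998.
\bibitem{W} S. Weis, Continuity of the maximum-entropy inference, {\em Comm. Math.
Phys.} 330 (2014); arXiv:1202.3116.
\end{thebibliography}}
\end{document}
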